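# The Exact Power of One Maximum Flow for MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX SAT we are given weighted clauses and seek a truth assignment satisfying as much weight as possible. Asano, Hori, Ono and Hirata obtained a separate guarantee for each clause length from four flow computations, three of them with side constraints. We determine how far such guarantees can be improved by a *flow formulation*: a fixed network, with capacities linear in the clause weights, whose ordinary maximum flow value certifies the guarantee. For every $a\in[1/2,1]$, a network with $2n+2$ nodes, where $n$ is the number of variables, attains ratio $a$ on unit clauses and
$$1-\Bigl(1-\frac2k\Bigr)a^k-\frac2k\,2^{-k}$$
on clauses of each length $k$. Keeping the ratio $a$ and improving any one other ratio by a constant requires $\exp(\Omega(n^{1/3}))$ nodes. The bound uses no complexity assumption, and it applies to guarantees that a linear program of linear size attains. It follows from a general theorem: for Boolean constraints of finitely many types, flow formulations with $\exp(o(n^{1/3}))$ nodes give no better worst-case guarantees than local gadgets.

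## 1 Introduction

We study the network flow approach to MAX SAT. Yannakakis [19] used flows to obtain a 0.75-approximation algorithm, and Goemans and Williamson [8] obtained the same ratio from a linear program (LP). Greedy algorithms also attain it [17]. With semidefinite programming, Deng [6] has recently reached $5/6$, while $7/8$ is impossible assuming the Unique Games Conjecture and P $\ne$ NP [4].

When algorithms are to be combined, one needs a ratio $\delta_k$ for each clause length $k$. Asano, Hori, Ono and Hirata [1] improved Yannakakis's ratios for $k=3,4,5$ and thereby reached an overall ratio of 0.767. Three of their four flow problems require equal flow on certain arcs, and these are solved as linear programs. Asano and Williamson [3] later rounded the LP of [8] with $\delta_1=a$ and $\delta_k=1-a^{k-2}/4$ for $k\ge2$, for any $a\in[1/2,\sqrt e/2]$.

In this paper we ask what an ordinary maximum flow can achieve. Our model is a flow formulation, defined in Section 2. It is an arbitrary network for each $n$, with capacities depending linearly on the weights, whose flow value certifies the guarantee. Put
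$$\beta_k=\frac2k\bigl(a^k-2^{-k}\bigr),\qquad \delta_k(a)=1-a^k+\beta_k\qquad(1/2\le a\le1).\tag{1}$$
We show that $2n+2$ nodes suffice for all the ratios $\delta_k(a)$ at once (Theorem 1). We also show that $\delta_1\ge a$ together with any fixed $\delta_k>\delta_k(a)$, $k\ge2$, requires $\exp(\Omega(n^{1/3}))$ nodes (Theorem 3). For $a=3/4$ the comparison is as follows.

| | $k=1,2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| Flows with side constraints [1] | 0.75 | 0.7750 | 0.7891 | 0.8102 |
| One ordinary flow, optimal in the above sense | 0.75 | 0.7760 | 0.8105 | 0.8451 |
| LP rounding [3] | 0.75 | 0.8125 | 0.8594 | 0.8945 |

The main step is Theorem 2. For any finite family of Boolean constraint types, it replaces flow formulations with $\exp(o(n^{1/3}))$ nodes by gadgets that share only the source, the sink and the literal nodes. The same method shows that a polynomial-size network with linear capacities cannot approximate the equal-flow problem of [1] within a factor $n^{1/4-\varepsilon}$ (Theorem 4).

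Size lower bounds are known for general linear and semidefinite formulations [5],[13],[16]. They cannot give Theorem 3, since it rules out ratios that a small LP attains. The closest work specific to cuts, by Živný, Cohen and Jeavons [20], Kolmogorov [12] and Iwamasa [11], concerns representations and relaxations that encode each variable by its own bounded set of nodes. We assume no such encoding. Fiorini and Pashkovich [7] prove exponential bounds for uncapacitated flow polytopes, where the weights act as costs. To our knowledge, no earlier result separates the approximation power of arbitrary flow formulations in our sense from that of LPs.

We borrow several ideas. The random planting of a small instance follows Chan, Lee, Raghavendra and Steurer [5], and indexing gadget nodes by Boolean functions follows [18]. Lemma 4 adapts pointwise Lipschitz estimates and smoothing from metric analysis [9],[14], together with McShane's extension formula [15].

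## 2 Preliminaries

Let $x_1,\dots,x_n$ be Boolean variables. The literals of a clause have distinct variables. An instance $w$ gives each clause $C$ a weight $w(C)\ge0$. We write $W_k(x)$ for the weight of the clauses of length $k$ satisfied by $x$, and $F_w(x)=\sum_kW_k(x)$. We write $\alpha_+=\max\{\alpha,0\}$.

We need a more general setting. A *template* is a finite list of *types*. A type of arity $k\ge1$ is a pair of functions $P^-,P^+:\{0,1\}^k\to[0,1]$. A *constraint* $C$ is a type applied to an ordered tuple of $k$ distinct variables, and it defines functions $C^-(x)$ and $C^+(x)$. For nonnegative weights $w$ on the constraints, let
$$F^\pm(w)=\max_x\sum_Cw(C)\,C^\pm(x).$$

A *flow formulation* on $n$ variables consists of a finite node set $V$ with source $s$ and sink $t$ and, for each constraint $C$, a real number $b_C$ and capacities $c_C:V\times V\to[0,\infty)$. The network of an instance $w$ has capacities $\sum_Cw(C)c_C$. For $p:V\to\mathbb R$, put
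$$c_C(p)=\sum_{u,v}c_C(u,v)\,(p(u)-p(v))_+ .$$
If $f$ is a maximum flow of this network and $|f|$ is its value, define
$$U(w)=\sum_Cw(C)b_C-|f|=\max_{S:\ s\in S,\ t\notin S}\ \sum_Cw(C)\bigl(b_C-c_C(1_S)\bigr).\tag{2}$$
The formulation is *valid* if $F^-(w)\le U(w)\le F^+(w)$ for all $w\ge0$.

For MAX SAT with a given set of clause lengths and ratios $\delta_k\in[0,1]$, the types are $(\delta_kP,P)$, where $P$ ranges over the $2^k$ disjunctions of length $k$. Validity then means
$$\max_x\sum_k\delta_kW_k(x)\le U(w)\le\max_xF_w(x),\tag{3}$$
and we say that the formulation *certifies* the ratios $\delta_k$.

This covers the usual analysis of a relaxation. Suppose that each assignment $x$ has a cut $S$ with $b_C-c_C(1_S)\ge C(x)$ for all $C$. Suppose also that each cut can be rounded to an assignment of value at least $\sum_C\delta_{|C|}w(C)(b_C-c_C(1_S))$, where $|C|$ is the length of $C$. Multiplying $b_C$ and $c_C$ by $\delta_{|C|}$ then gives (3).

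We impose no symmetry, computability or bound on the capacities. Infinite arcs can be simulated by giving them a large capacity in every $c_C$. Some limit on size is necessary: a path with one arc for each assignment, whose capacity is the weight that assignment leaves unsatisfied, solves MAX SAT exactly.

## 3 An Algorithm with One Maximum Flow

Fix $a\in[1/2,1]$. We place the quadratic function that [1],[2] use in their semidefinite relaxations into the symmetric network of [19], which computes the roof dual of [10].

The nodes are the $2n$ literals, $s$ and $t$, with $\bar t=s$. Extend $y\in[0,1]^n$ to the nodes by $y(\bar x_i)=1-y(x_i)$, $y(s)=1$ and $y(t)=0$. For $C=\ell_1\vee\dots\vee\ell_k$, set $\ell_0=t$ and
$$Q_C(y)=\frac1k\sum_{0\le i<j\le k}\bigl(1-|y(\ell_i)+y(\ell_j)-1|\bigr).$$
For every pair $0\le i<j\le k$, let $c_C$ have the edges $\{\ell_i,\bar\ell_j\}$ and $\{\bar\ell_i,\ell_j\}$, with capacity $\beta_k/(2k)$ in each direction. Let $b_C=1-a^k+\beta_k(k+1)/2$.

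**Step 1.** Find a minimum cut $S$, and put $y_S(\ell)=\bigl(1_S(\ell)+1-1_S(\bar\ell)\bigr)/2$.

**Step 2.** Obtain a random assignment $\tilde x$ by making each $x_i$ true independently with probability $1-a$, $1/2$ or $a$, according as $y_S(x_i)$ is $0$, $1/2$ or $1$.

Step 2 can be derandomized by conditional expectations.

**Lemma 1** *For every $y\in[0,1]^n$, we have $Q_C(y)\ge\min\{1,\sum_{i=1}^ky(\ell_i)\}$.*

**Proof.** If $y$ is integral with $r$ true literals, then $Q_C(y)=r(k+1-r)/k\ge\min\{1,r\}$. In general, lay intervals of lengths $y(\ell_1),\dots,y(\ell_k)$ end to end around a circle of length 1. Choose a uniform point and make true the literals whose intervals contain it. This assignment has mean $y$ on the variables of $C$, and it satisfies $C$ with probability $\min\{1,\sum_i y(\ell_i)\}$. The lemma follows because $Q_C$ is concave. □

Quadratic lower bounds of the following kind, for noisy integral assignments, also appear in [6].

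**Lemma 2** *The assignment $\tilde x$ satisfies $C$ with probability at least $1-a^k+\beta_kQ_C(y_S)$.*

**Proof.** For $k=1$ equality holds. Let $k\ge2$, and let $n_0,n_{1/2},n_1$ count the literals of $C$ with each value of $y_S$. Counting pairs gives
$$\mu:=2Q_C(y_S)=\frac{2n_1(n_0+1)}k+n_{1/2}.$$
We claim that $\mu\le2n_1+n_{1/2}$ and $\mu\le k$. Both are clear if $n_1=0$. Otherwise $n_0+1\le k$, which gives the first. For the second we need $2n_1(n_0+1)\le jk$, where $j=n_0+n_1$. The left side equals $2j$ for $j=1,2$, and is at most $(j+1)^2/2\le j^2$ for $j\ge3$.

Let $\rho=1/(2a)\le1$, so that $(1-a)/a\le\rho^2$. By the claim and convexity, $C$ fails with probability at most
$$a^k\rho^{2n_1+n_{1/2}}\le a^k\rho^{\mu}\le a^k\Bigl(1-\frac\mu k(1-\rho^k)\Bigr)=a^k-\beta_kQ_C(y_S).\qquad\square$$

The triangle inequality gives $b_C-c_C(1_S)\le1-a^k+\beta_kQ_C(y_S)$. Hence $\mathbf E F_w(\tilde x)\ge U(w)$ by Lemma 2.

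On the other hand, $b_C-c_C(y)=1-a^k+\beta_kQ_C(y)$ for every $y\in[0,1]^n$. Since $c_C(y)$ is the average capacity of the cuts $\{y>\theta\}$ over $\theta\in(0,1)$, we have $U(w)\ge\sum_Cw(C)(b_C-c_C(y))$. Lemma 1 and the inequality $1-a^k+\beta_kz\ge\delta_k(a)z$ for $z\le1$ now give the following.

**Theorem 1** *For $a\in[1/2,1]$, the formulation above has $2n+2$ nodes and certifies $\delta_k(a)$ for all $k$ simultaneously. More strongly, for every $y\in[0,1]^n$,*
$$\mathbf E F_w(\tilde x)\ge U(w)\ge\sum_C\delta_{|C|}(a)\,w(C)\min\Bigl\{1,\sum_{\ell\in C}y(\ell)\Bigr\}.$$

For $a=3/4$ the ratios are $\frac34,\frac34,\frac{149}{192},\frac{415}{512},\frac{4327}{5120},\dots$. They exceed those of [1, inequality (6)] for every $k\ge3$.

## 4 Analysis of Arbitrary Flow Formulations

In this section we fix any template and extract gadgets from an arbitrary formulation.

A *gadget* of arity $k$ consists of a number $b$ and numbers $\gamma(A,B)\ge0$ for the pairs $A,B\subseteq\{0,1\}^k$ with $A\not\subseteq B$. A *local cut* is a family $\mathcal U$ of subsets of $\{0,1\}^k$ that is closed under supersets, contains the whole cube and omits $\emptyset$. Its value is
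$$z(\mathcal U)=b-\gamma(\mathcal U),\qquad \gamma(\mathcal U)=\sum_{A\in\mathcal U,\ B\notin\mathcal U}\gamma(A,B).$$
Each $\sigma\in\{0,1\}^k$ defines a local cut $\mathcal P_\sigma=\{A:\sigma\in A\}$. The *state* of $\mathcal U$ at coordinate $i$ records which of the half-cubes $\{\sigma_i=0\}$ and $\{\sigma_i=1\}$ belong to $\mathcal U$.

A *gadget system* $\gamma$ has one gadget for each type. Local cuts $\mathcal U_C$ for the constraints of positive weight are *consistent* if each variable has the same state in all constraints containing it. Let $U_\gamma(w)$ be the maximum of $\sum_Cw(C)z(\mathcal U_C)$ over consistent choices. The system is *valid* if $F^-\le U_\gamma\le F^+$ on all instances, with any number of variables.

A gadget system gives a flow formulation of polynomial size. Give each constraint a node for each set $A$, with arcs of large capacity for inclusions. Then identify the whole cube with $s$, the empty set with $t$, and the half-cubes with the literals.

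Now consider a flow formulation with $N$ nodes such that
$$F^-(w)\le U(w)\le\sum_Cw(C)\quad\text{for all }w\ge0.\tag{4}$$
Assume that $n$ is at least 2 and at least every arity. By adding isolated nodes, assume $N\ge n$. Put
$$\eta=(\ln N)^{3/4}\,n^{-1/4}.$$

Replace each $c_C$ by its residual capacities with respect to a maximum flow of $c_C$ alone, and subtract the value of that flow from $b_C$. This leaves (2) unchanged. Now $b_C$ is the value of $U$ on the single constraint $C$ of weight 1, so
$$\max_xC^-(x)\le b_C\le1.$$
Expectations over $x\in\{0,1\}^n$ below are uniform.

**Lemma 3** *There are functions $p_x:V\to[0,1]$ with $p_x(s)=1$ and $p_x(t)=0$, a pseudometric $d\le1$ on $V$, and a set $\mathcal E\subseteq\{0,1\}^n$ of density at most $1/N$, with the following properties.*

*(a) We have $c_C(p_x)\le1$ for all $x$, and $c_C(p_x)\le b_C-C^-(x)$ for $x\notin\mathcal E$.*

*(b) We have $\mathbf E_x|p_x(u)-p_x(v)|\le2d(u,v)$, and $|p_x(u)-p_x(v)|\le N^3d(u,v)$ for all $x$.*

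*(c) If $\sum_Cw(C)=1$, every maximum flow $f$ for $w$ satisfies $\sum_{u,v}f(u,v)d(u,v)\le2$.*

**Proof.** Fix $x$. By (2), (4) and the minimax theorem, there is a random cut $S$ whose expected capacity under $c_C$ is at most $b_C-C^-(x)$ for every $C$. Let $q_x(u)=\Pr[u\in S]$. Convexity gives $c_C(q_x)\le b_C-C^-(x)\le1$.

Define $d(u,v)=\mathbf E_x|q_x(u)-q_x(v)|$. Let $\mathcal E$ consist of the $x$ for which $|q_x(u)-q_x(v)|>N^3d(u,v)$ for some $u,v$. By Markov's inequality its density is at most $1/N$. Set $p_x=q_x$ outside $\mathcal E$ and $p_x=\mathbf E_{x'}q_{x'}$ on $\mathcal E$. Then (a) and (b) follow by convexity.

Flow conservation gives $\sum f(u,v)(q_x(u)-q_x(v))=|f|\ge0$. Since $|\alpha|=2\alpha_+-\alpha$,
$$\sum_{u,v}f(u,v)\,|q_x(u)-q_x(v)|\le2\sum_Cw(C)c_C(q_x)\le2.$$
Averaging over $x$ proves (c). □

For $T\subseteq[n]$, let $\chi_T(x)=\prod_{i\in T}(-1)^{x_i}$ and $\hat p_T(u)=\mathbf E_x\,p_x(u)\chi_T(x)$. We would like to set most of these coefficients to zero. A small change at each node is not enough, because capacities may be huge. By (c), however, we can afford a change with a small Lipschitz constant.

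**Lemma 4** *There are functions $h_T:V\to\mathbb R$, for $T\subseteq[n]$, with the following properties.*

*(a) The function $\hat p_T-h_T$ is $\eta$-Lipschitz with respect to $d$.*

*(b) For every $u$ and $T$, at most $272\eta n$ indices $i\notin T$ have $h_{T\cup\{i\}}(u)\ne0$.*

**Proof.** We first show that for all $u,v,T$,
$$\sum_{i\notin T}|\hat p_{T\cup\{i\}}(u)-\hat p_{T\cup\{i\}}(v)|\le8\sqrt{n\ln N}\;d(u,v).\tag{5}$$
The left side equals $\mathbf E_x[(p_x(u)-p_x(v))\chi_T\Lambda]$, where $\Lambda=\sum_{i\notin T}\pm\chi_{\{i\}}$ with suitable signs. For $L=\sqrt{8n\ln N}$, Hoeffding's inequality gives $\Pr[|\Lambda|>L]\le2N^{-4}$. By Lemma 3(b), the expectation is at most $(2L+N^3\cdot n\cdot2N^{-4})\,d(u,v)$. This proves (5).

For $j\in\mathbb Z$, define a probability distribution on $V$ by
$$\nu_{u,j}(v)=\frac{e^{-d(u,v)/2^j}}{Z_j(u)},\qquad Z_j(u)=\sum_ve^{-d(u,v)/2^j}\in[1,N].$$
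Jensen's inequality gives
$$\ln\frac{Z_{j+1}(u)}{Z_j(u)}=\ln\mathbf E_{v\sim\nu_{u,j}}e^{d(u,v)/2^{j+1}}\ge2^{-j-1}\,\mathbf E_{v\sim\nu_{u,j}}d(u,v).$$
The left side telescopes, so
$$\sum_{j\in\mathbb Z}2^{-j}\,\mathbf E_{v\sim\nu_{u,j}}d(u,v)\le2\ln N.\tag{6}$$
Put
$$g_T(u)=\sum_{j\in\mathbb Z}2^{-j}\,\mathbf E_{v\sim\nu_{u,j}}|\hat p_T(u)-\hat p_T(v)|,\qquad G_T=\{u:g_T(u)\le\eta/17\}.$$
By (5) and (6), $\sum_{i\notin T}g_{T\cup\{i\}}(u)\le16\eta^2n$. Hence $u\notin G_{T\cup\{i\}}$ for at most $272\eta n$ indices $i\notin T$.

Next we show that $\hat p_T$ is $\eta$-Lipschitz on $G_T$. Let $u,u'\in G_T$. If $d(u,u')=0$, their values agree by Lemma 3(b). Otherwise choose $j$ with $2^{j-1}<d(u,u')\le2^j$. Then $\nu_{u,j}\le e^2\nu_{u',j}$ pointwise. The triangle inequality through a random $v\sim\nu_{u,j}$ gives
$$|\hat p_T(u)-\hat p_T(u')|\le2^j\bigl(g_T(u)+e^2g_T(u')\bigr)\le\frac{2(1+e^2)}{17}\,\eta\,d(u,u')\le\eta\,d(u,u').$$

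Thus $r_T(u)=\min_{v\in G_T}\{\hat p_T(v)+\eta d(u,v)\}$ is $\eta$-Lipschitz on $V$ and equals $\hat p_T$ on $G_T$. If $G_T$ is empty, take $r_T=0$. The functions $h_T=\hat p_T-r_T$ have both properties. □

Call an instance *linear* if any two of its constraints of positive weight share at most one variable. For a local cut $\mathcal U$ and a real function $\varphi$ on its cube, define
$$\Phi_{\mathcal U}(\varphi)=\max_{A\in\mathcal U}\min_{\sigma\in A}\varphi(\sigma).$$
This functional is monotone, commutes with adding constants, and satisfies
$$\Phi_{\mathcal U}(\varphi)>\theta\iff\{\varphi>\theta\}\in\mathcal U.\tag{7}$$
On a linear instance these functionals can be glued together.

**Lemma 5** *Let $C_1,\dots,C_r$ form a linear instance on a variable set $I$, and let $\mathcal U_1,\dots,\mathcal U_r$ be consistent local cuts. There is a functional $\Phi$ on real functions on $\{0,1\}^I$ such that:*

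*(a) $\Phi(\varphi)-\Phi(\varphi')\le\max_\sigma(\varphi(\sigma)-\varphi'(\sigma))$;*

*(b) $\Phi(\varphi)=\Phi_{\mathcal U_j}(\varphi)$ whenever $\varphi$ depends only on the variables of $C_j$.*

**Proof.** Obtain $\varphi_l$ by minimizing $\varphi$ over the variables outside $C_l$, and set $\Phi(\varphi)=\max_l\Phi_{\mathcal U_l}(\varphi_l)$. This is monotone and commutes with adding constants, which gives (a).

In (b) we have $\varphi_j=\varphi$. For $l\ne j$, the function $\varphi_l$ is constant or depends on a single variable common to $C_l$ and $C_j$. By consistency and (7), $\Phi_{\mathcal U_l}(\varphi_l)=\Phi_{\mathcal U_j}(\varphi_l)$. This is at most $\Phi_{\mathcal U_j}(\varphi)$, since $\varphi_l\le\varphi$. □

For an injection $\pi$ of the variables of an instance $w$ into $[n]$, let $\pi w$ be the renamed instance.

**Lemma 6** *Under (4), there is a gadget system $\gamma$, with every $b\in[0,1]$, having the following properties.*

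*(a) For each type of arity $k$ and each $\sigma$, we have $z(\mathcal P_\sigma)\ge P^-(\sigma)-2^k/N$.*

*(b) If $w$ is a linear instance of total weight 1 on $m\le n/2$ variables and $\pi$ is a uniformly random injection, then*
$$\mathbf E_\pi U(\pi w)\ge U_\gamma(w)-1100\cdot4^m\eta.$$

**Proof.** For $I\subseteq[n]$ and $\sigma\in\{0,1\}^I$, put
$$p^I_u(\sigma)=\mathbf E[p_x(u)\mid x_I=\sigma]=\sum_{T\subseteq I}\hat p_T(u)\chi_T(\sigma),\qquad h^I_u(\sigma)=\sum_{T\subseteq I}h_T(u)\chi_T(\sigma).$$
By Lemma 4(a),
$$h^I_u(\sigma)-h^I_v(\sigma)-2^{|I|}\eta\,d(u,v)\le p^I_u(\sigma)-p^I_v(\sigma).\tag{8}$$

We first construct the gadgets. Let $C$ have arity $k$ and variable set $J$, and identify $\{0,1\}^J$ with $\{0,1\}^k$ in the order given by $C$. For $A\not\subseteq B$, let $\lambda_{uv}(A,B)$ be the Lebesgue measure of the bounded set of $\theta$ for which
$$\{h^J_u>\theta\}=A\quad\text{and}\quad\{h^J_v+2^k\eta\,d(u,v)>\theta\}=B.$$
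Put $\gamma_C(A,B)=\sum_{u,v}c_C(u,v)\lambda_{uv}(A,B)$. By (7), every local cut satisfies
$$\gamma_C(\mathcal U)=\sum_{u,v}c_C(u,v)\bigl(\Phi_{\mathcal U}(h^J_u)-\Phi_{\mathcal U}(h^J_v)-2^k\eta\,d(u,v)\bigr)_+.\tag{9}$$
The gadget of a type is the average of $(b_C,\gamma_C)$ over all constraints of that type.

To prove (a), note that $\Phi_{\mathcal P_\sigma}(\varphi)=\varphi(\sigma)$ and $\Pr[x\in\mathcal E\mid x_J=\sigma]\le2^k/N$. Then (8), (9), convexity and Lemma 3(a) give
$$\gamma_C(\mathcal P_\sigma)\le\mathbf E[c_C(p_x)\mid x_J=\sigma]\le b_C-P^-(\sigma)+2^k/N.$$

To prove (b), fix consistent local cuts $\mathcal U_j$ attaining $U_\gamma(w)$. Let $C_j$ be the constraints of $\pi w$, with weights $w_j$ and variable sets $I_j$. Let $I$ be the image of $\pi$, and take $\Phi$ from Lemma 5. Put $\varepsilon=2^m\eta$ and
$$\psi(u)=\Phi(h^I_u),\qquad D(u,v)=\bigl(\psi(u)-\psi(v)-\varepsilon d(u,v)\bigr)_+.$$
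By (8) and Lemma 5(a), $\psi(s)-\psi(t)\ge1-\varepsilon$.

Let $f$ be a maximum flow for $\pi w$. We have $|f|\le1$, because $U\ge0$ and $b_C\le1$. Conservation gives $(1-\varepsilon)|f|\le\sum f(u,v)(\psi(u)-\psi(v))$. Lemma 3(c) and the capacity constraints therefore yield
$$|f|\le3\varepsilon+\sum_jw_j\sum_{u,v}c_{C_j}(u,v)D(u,v).\tag{10}$$

Call $u$ *clean for $j$* if $h_T(u)=0$ for all $T\subseteq I$ with $T\not\subseteq I_j$. In that case $h^I_u=h^{I_j}_u$, and so $\psi(u)=\Phi_{\mathcal U_j}(h^{I_j}_u)$. By (9), the pairs with both nodes clean contribute at most $\gamma_{C_j}(\mathcal U_j)$ to the inner sum in (10).

For the other pairs, (8) and Lemma 5(a) give
$$D(u,v)\le\max_\sigma\bigl(p^I_u(\sigma)-p^I_v(\sigma)\bigr)_+\le2^m\,\mathbf E_x(p_x(u)-p_x(v))_+.\tag{11}$$
The last expression does not depend on $\pi$.

Condition on the values of $\pi$ on the variables of the $j$th constraint. This fixes $c_{C_j}$. Consider a set of original variables not contained in that constraint. Choose one of its members outside the constraint, and reveal the image of that member last. By Lemma 4(b), for any fixed $u$, the image $T$ of the set has $h_T(u)\neq0$ with probability at most $272\eta n/(n-m)\le544\eta$.

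There are at most $2^m$ such sets. So a fixed pair $(u,v)$ has a node that is not clean with probability at most $1088\cdot2^m\eta$. By (11) and Lemma 3(a), the expected contribution of these pairs to the inner sum is at most $1088\cdot4^m\eta$. Thus
$$\mathbf E_\pi U(\pi w)\ge\sum_jw_j\,\mathbf E_\pi\bigl[b_{C_j}-\gamma_{C_j}(\mathcal U_j)\bigr]-1100\cdot4^m\eta.$$
Each $C_j$ is uniform among the constraints of its type, so the sum equals $U_\gamma(w)$. □

**Lemma 7** *If a gadget system satisfies $U_\gamma\le F^+$ on all linear instances, then it does so on all instances.*

**Proof.** Let $w$ have $m$ variables and total weight 1, and fix $\varepsilon>0$. Make $M$ copies of each variable, and put $R=\lceil M^{3/2}\rceil$. Replace each constraint $C$ by $R$ independent samples of weight $w(C)/R$. Each sample uses an independent uniform copy of each variable of $C$.

A fixed assignment to the copies induces a product distribution on the original variables. Its expected value under the functions $C^+$ is therefore at most $F^+(w)$. By Hoeffding's inequality, the new instance has $F^+$ at most $F^+(w)+\varepsilon$, except with probability $2^{mM}e^{-2\varepsilon^2R}=o(1)$ as $M\to\infty$.

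A given sample shares two variables with another sample with probability $O(R/M^2)=o(1)$. Delete all samples that do. For large $M$, some outcome is a linear instance $w'$ with $F^+(w')\le F^+(w)+\varepsilon$ and deleted weight $o(1)$.

Give each sample the local cut of its original constraint in an optimal choice for $w$. These cuts are consistent, so
$$U_\gamma(w)-o(1)\le U_\gamma(w')\le F^+(w)+\varepsilon.$$
Let $M\to\infty$ and then $\varepsilon\to0$. □

**Theorem 2** *For every template, either there is a valid gadget system, or there is $c>0$ such that, for all large $n$, every valid flow formulation on $n$ variables has at least $\exp(cn^{1/3})$ nodes.*

**Proof.** Suppose the second alternative fails. Then along an infinite sequence of $n$ there are valid formulations with $N\ge n$ and $\ln N=o(n^{1/3})$. They satisfy (4), and $\eta\to0$.

Take the gadget systems of Lemma 6. Their entries are bounded: applying Lemma 6(a) to any $\sigma\in A\setminus B$ gives $\gamma(A,B)\le1+2^k$. So a subsequence converges to a system $\gamma$.

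The limit has $z(\mathcal P_\sigma)\ge P^-(\sigma)$. The cuts $\mathcal P_\sigma$ induced by a single assignment are consistent, and hence $U_\gamma\ge F^-$.

For each fixed linear instance, $U(\pi w)\le F^+(w)$ for every $\pi$. Lemma 6(b) gives $U_\gamma(w)\le F^+(w)$ in the limit, and Lemma 7 extends this to all instances. □

## 5 Lower Bounds for MAX SAT

It remains to bound the power of gadgets. We use the standard uncrossing of cuts.

Consider a clause type with $k\ge2$ literals. Let $Y$ be the set of the $k$ assignments that make exactly one literal true. Define local cuts
$$\mathcal T_r=\{A:|A\cap Y|\ge r\}\qquad(r=1,\dots,k).$$
A literal is true at one point of $Y$ and false at the other $k-1$. So at every coordinate the states are as follows.

- The cut $\mathcal T_1$ contains both half-cubes.
- The cut $\mathcal T_k$ contains neither.
- For $1<r<k$, the cut $\mathcal T_r$ contains only the half-cube on which the literal is false.

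**Lemma 8** *Every gadget satisfies $\sum_{r=1}^kz(\mathcal T_r)\ge\sum_{\sigma\in Y}z(\mathcal P_\sigma)$.*

**Proof.** The entry $\gamma(A,B)$ is subtracted $(|A\cap Y|-|B\cap Y|)_+$ times on the left. On the right it is subtracted $|(A\setminus B)\cap Y|$ times, which is at least as many. □

**Lemma 9** *Let $k\ge2$ and $a\in[1/2,1]$. If a gadget system is valid for MAX SAT with lengths 1 and $k$, with ratios $\delta_1\ge a$ and $\delta_k$, then $\delta_k\le\delta_k(a)$.*

**Proof.** Let $\bar z_r$ be the average of $z(\mathcal T_r)$ over the $2^k$ clause types.

First take all $2^k$ clauses on one ordered tuple of variables, each with weight $2^{-k}$. The optimum is $1-2^{-k}$. Choosing $\mathcal T_1$ for every clause is consistent, and so is choosing $\mathcal T_k$. Hence
$$\bar z_1,\ \bar z_k\le1-2^{-k}.\tag{12}$$

For the rest of the proof we use the inequalities
$$z(\mathcal P_\sigma)\ge P^-(\sigma)\quad\text{for every type and every }\sigma.\tag{13}$$
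We may assume them from the outset. Indeed, a valid gadget system gives valid formulations of polynomial size, and from these the proof of Theorem 2 produces a valid system satisfying (13).

Let $1<r<k$. Take literals $\ell_1,\dots,\ell_M$ on $M$ distinct variables, with independent uniform signs. Spread weight 1 evenly over the disjunctions of all ordered $k$-tuples of distinct literals $\ell_i$. Give each unit clause $\bar\ell_i$ weight $\lambda/M$, where $\lambda=ka^{k-1}$.

An assignment that falsifies a fraction $\xi$ of the $\ell_i$ has value $\lambda\xi+1-\xi^k+O(k^2/M)$. The concave function $\lambda\xi-\xi^k$ is largest at $\xi=a$. So the optimum is at most $\lambda a+1-a^k+O(k^2/M)$.

Choose $\mathcal T_r$ for every long clause. For every unit clause choose $\mathcal P_\sigma$ with $\sigma$ satisfying it. This choice is consistent, and its expected value over the signs is at least $\lambda a+\bar z_r$. Letting $M\to\infty$ gives
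$$\bar z_r\le1-a^k\qquad(1<r<k).\tag{14}$$

By Lemma 8 and (12)–(14),
$$k\delta_k\le\sum_{r=1}^k\bar z_r\le2(1-2^{-k})+(k-2)(1-a^k)=k\,\delta_k(a).\qquad\square$$

Theorem 2 and Lemma 9 together give the converse of Theorem 1.

**Theorem 3** *Fix $k\ge2$, $a\in[1/2,1]$, and ratios $\delta_1\ge a$ and $\delta_k>\delta_k(a)$. Every flow formulation that certifies these ratios on $n$ variables has $\exp(\Omega(n^{1/3}))$ nodes, even if only clauses of lengths 1 and $k$ are allowed. The implied constant depends on $k$ and the ratios.*

This also separates flows from LPs in the ordinary approximation ratio.

**Corollary 1** *Consider MAX SAT with clauses of lengths 1 and 3, and let $\alpha^*=0.7665\ldots$ be the real root of $4\alpha^3+12\alpha=11$. A flow formulation with $2n+2$ nodes certifies the ratio $\alpha^*$. Certifying any fixed larger ratio requires $\exp(\Omega(n^{1/3}))$ nodes. The LP of [8] attains $4/5$.*

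**Proof.** The function $\delta_3(a)=(11-4a^3)/12$ is decreasing and has fixed point $\alpha^*$. Apply Theorems 1 and 3. The last statement is the result of [3] quoted in Section 1, with $a=4/5$. □

Finally we return to the side constraints of [1]. Consider instances consisting of unit clauses $x_i$ and clauses $\bar x_i\vee\bar x_j\vee\bar x_l$. Let $\tau(w)$ be the least weight left unsatisfied by an assignment. This is vertex cover in 3-uniform hypergraphs, with penalties for uncovered edges.

On such instances, Step 1 of [1] sends an equal amount $g(C)\le w(C)/6$ from each variable of a long clause $C$, and at most $w(x_i)/2$ in total from $x_i$. Its flow value is a fixed multiple of $\sum_Cg(C)$. At an optimum this sum is within a constant factor of $\tau(w)$, for two reasons:

- Every assignment violates $C$ or one of its three unit clauses, so $\tau(w)\ge2\sum_C g(C)$.
- Falsifying exactly the saturated variables leaves only saturated clauses unsatisfied, so $\tau(w)\le12\sum_Cg(C)$.

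A small ordinary network cannot come close to this.

**Theorem 4** *Suppose a network with $N\ge n\ge6$ nodes has capacities $\sum_Cw(C)c_C$, where $c_C\ge0$, and its maximum flow value lies between $\tau(w)/K$ and $\tau(w)$ on all these instances. Then $K=\Omega\bigl(n^{1/4}/(\ln N)^{3/4}\bigr)$.*

**Proof.** Put $b_C=1$, and let $C^-$ be the clause itself. Then (4) holds. Take the gadgets of Lemma 6. Every local cut has value at most 1, so for the long clause type Lemma 8 gives
$$z(\mathcal T_2)\ge3(1-8/N)-2=1-24/N.$$

Let $w$ consist of $x_1$, $x_2$, $x_3$ and $\bar x_1\vee\bar x_2\vee\bar x_3$, each of weight $1/4$. This instance is linear, and $\tau(w)=1/4$. The cut $\mathcal T_2$ is consistent with the satisfying cuts $\mathcal P_\sigma$ of the three unit clauses. Hence $U_\gamma(w)\ge1-8/N$.

By Lemma 6(b), some $\pi w$ has maximum flow value at most $8/N+O(\eta)=O(\eta)$. Therefore $1/(4K)=O(\eta)$. □

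## 6 Concluding Remarks

We have found the exact trade-off between unit clauses and longer clauses for flow formulations with $\exp(o(n^{1/3}))$ nodes, for every unit-clause ratio in $[1/2,1]$. One ordinary flow already improves the clause-length guarantees of [1], and no formulation of that size reaches the ratios of [3] for $a>1/2$.

The lower bounds do not apply to algorithms that build their networks adaptively or nonlinearly from the weights. We do not know whether $\exp(\Omega(n^{1/3}))$ can be raised to $\exp(\Omega(n))$, or whether Theorem 2 has an analogue for minimum-cost flows in which the weights determine the costs.
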